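# Byzantine-Robust Federated Bilevel Optimization without Uniformly Similar Lower Levels: A Tight Penalty Floor and Exact Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider federated bilevel optimization with a Polyak-Łojasiewicz (PL) lower level and a fraction $\alpha$ of Byzantine nodes. After $R$ iterations with penalty parameter $\lambda$, Maralappanavar & Bharath (2025) bound the mean squared penalty gradient by $\mathcal O(\lambda^2/R+\alpha\zeta_f^2+\alpha\lambda^2\zeta_g^2)$. Here $\zeta_f$ and $\zeta_g$ bound the upper- and lower-level heterogeneity over the whole space. We replace $\zeta_g$ by the heterogeneity $\zeta_*\le\zeta_g$ at the lower-level solutions, which can be zero even when $\zeta_g$ is infinite. Let $\kappa$ be the lower-level condition number. ① For $\alpha<1/(1+\kappa)$ we obtain $\mathcal O(\lambda/R+\alpha\zeta_f^2+\alpha\lambda^2\zeta_*^2+\alpha^2)$, and prove that all three floor terms are necessary. ② In the same range, if the good nodes share the lower-level solutions, the Hessians are Lipschitz and the upper level is Lipschitz, we reach stationarity of the original problem at rate $1/R$ with no lower-level floor. ③ When the local losses are also PL, with solution sets of the same dimension as the global one, a topological argument extends this to every $\alpha<1/2$ and to approximately shared solutions. All methods use gradients only.

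## 1 Introduction

Hyperparameter tuning and data reweighting are nested problems, in which one objective is evaluated at the minimizers of another. In federated learning both objectives are averages over nodes, and some nodes may send arbitrary messages. A dishonest node can imitate an honest node with unusual data, so robust methods generally converge only to an error floor (Karimireddy et al., 2022).

Maralappanavar & Bharath (2025), henceforth MB, gave a Hessian-free method for this setting. Their Theorem 1 states that, for a penalty function $h_\lambda$,

$$\frac1R\sum_{r<R}\|\nabla h_\lambda(x_r,y_r)\|^2=\mathcal O\Big(\frac{\lambda^2}R+\alpha(\zeta_f^2+\lambda^2\zeta_g^2)\Big).\tag{1}$$

They suggest that (1) cannot be improved. However, near-feasibility requires a large $\lambda$, and $\zeta_g$ is infinite already for least squares with different design matrices.

> Q: *Must a robust bilevel method pay for lower-level disagreement away from the lower-level solutions?*

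We show that in two broad regimes it need not. There are $N$ nodes. An unknown fixed set $\mathcal G$ of $G$ nodes is good, and the other $B<N/2$ are Byzantine. The server knows $B$. With $f=\frac1G\sum_{k\in\mathcal G}f_k$ and $g=\frac1G\sum_{k\in\mathcal G}g_k$, the problem is

$$\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}} f(x,y)\quad\text{subject to}\quad y\in S(x):=\arg\min_z g(x,z).\tag{2}$$

**Challenges:** In single-level problems with a common minimizer, the good gradients vanish at the solution, and the attack vanishes with them. This fails for (2). A stationary point of the penalty function has $\lambda\nabla_yg=-\nabla_yf$, which is generally nonzero, so relative errors in $\nabla g$ persist. Moreover, $S(x)$ may be an unbounded nonconvex set. Agreement on $S(x)$ does not obviously prevent a good node from having other minimizers far away.

**Contribution:**

① Theorem 1 replaces $\lambda^2/R$ by $\lambda/R$ in (1). For $\alpha<1/(1+\kappa)$ it also replaces $\alpha\lambda^2\zeta_g^2$ by $\alpha\lambda^2\zeta_*^2+\alpha^2$. Away from that threshold, Theorem 4 matches this floor, including its dependence on $\kappa$.

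② The term $\alpha^2$ comes from the penalty criterion. Under interpolation and additional smoothness, Theorem 2 reaches stationarity for (2) with floor $\mathcal O(\alpha\zeta_f^2)$ only.

③ We prove a rigidity property of PL solution manifolds (Lemma 3). With it, Theorem 3 tolerates any Byzantine minority, and its lower-level floor depends only on disagreement at the solutions.

### 1.1 Related Work

**Robust Federated Learning:** The single-level floor under uniform heterogeneity is due to Karimireddy et al. (2022) and Allouah et al. (2023a). Allouah et al. (2023b) allow heterogeneity to grow with the gradient and show that the breakdown point then drops. Toso et al. (2026) control heterogeneity along the trajectory in regression. For convex costs with a common minimizer, Gupta & Vaidya (2019) cap gradient norms at an order statistic, and $1/(1+\kappa)$ appears there as an identifiability threshold. Our aggregator is a variant of theirs, and we do not claim the threshold itself as new. Repeating a random computation until it avoids all corrupted data goes back to Fischler & Bolles (1981). Haddock & Needell (2019) use that idea for linear systems.

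**Federated Bilevel Optimization:** MB is the closest work. It builds on the penalty method of Shen & Chen (2023). Abbas et al. (2024) treat Byzantine nodes using Hessians and strong convexity. Li et al. (2026) give single-loop robust methods that estimate the hypergradient through an auxiliary variable. Our stationarity measure for (2) follows Xiao et al. (2023), and our sampling routine adapts the stochastic Neumann series of Ghadimi & Wang (2018). We know of no earlier Byzantine guarantee for a PL lower level in terms of heterogeneity at its solutions.

**Geometry of PL Functions:** Rebjock & Boumal (2024) show that the minimizers of a $C^2$ PL function form a manifold, and Boumal et al. (2026) study its global topology. Lemma 3 compares two such manifolds by a packing argument of a kind familiar in coarse topology (Kapovich & Kleiner, 2005).

## 2 Problem Statement

Write $w=(x,y)$, $\alpha=B/N$ and $\beta=B/G$. Let $M=\{w:y\in S(x)\}$ and $D(w)=\operatorname{dist}(y,S(x))$. Let $\bar w\in M$ be obtained from $w$ by replacing $y$ with a nearest point of $S(x)$. Define $S_k(x)$ and $M_k$ from $g_k$ in the same way. The value function, constraint violation and penalty function are

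$$v(x)=\inf_y g(x,y),\qquad p(w)=g(w)-v(x),\qquad h_\lambda=f+\lambda p .$$

When $g$ is $C^2$ and $w\in M$, let $A(w)$ be the Jacobian of $\nabla_yg$ with respect to $w$. Let $P(w)$ be the orthogonal projector onto $\ker A(w)$. We measure stationarity for (2) by

$$\mathcal K(w)=\min_u\|\nabla f(w)+A(w)^\top u\|=\|P(w)\nabla f(w)\| .$$

### 2.1 Preliminaries

**Assumption 1** *(Smoothness).* $\nabla f$ is $L_f$-Lipschitz, $\inf f>-\infty$ and $\|\nabla_yf\|\le l_f$. For each good $k$, $\nabla g_k$ is $L$-Lipschitz in $w$.

**Assumption 2** *(PL inequality).* $v$ is finite and $\|\nabla_yg\|^2\ge2\mu p$, where $\kappa=L/\mu\ge1$.

**Assumption 3** *(Heterogeneity).* $\frac1G\sum_{\mathcal G}\|\nabla f_k-\nabla f\|^2\le\zeta_f^2$ everywhere, and $\frac1G\sum_{\mathcal G}\|\nabla_yg_k\|^2\le\zeta_*^2$ on $M$.

MB assume $\frac1G\sum_{\mathcal G}\|\nabla g_k-\nabla g\|^2\le\zeta_g^2$ everywhere, so one can take $\zeta_*\le\zeta_g$. To see the difference, take $g_k=\frac12\|X_k(y-Wx)-e_k\|^2$. Then $\zeta_g=\infty$ unless all $X_k^\top X_k$ coincide, whereas $\zeta_*$ scales with the noise vectors $e_k$.

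Joint smoothness in $w$ is also used in the proofs of MB. We drop their requirement that $g_k$ be globally Lipschitz in $y$. Together with PL, it forces $g_k$ to be constant in $y$ (Appendix A.1).

Theorem 1 does not need the next two assumptions.

**Assumption 4** *(Second-order smoothness).* Each good $g_k$ has a $\rho$-Lipschitz Hessian, and $\|\nabla f\|\le l_f$.

**Assumption 5** *(Equal dimension).* Each good $g_k(x,\cdot)$ is $\mu$-PL, and $\dim S_k(x)=\dim S(x)$.

Assumption 5 holds for strongly convex local losses. By Lemma 3, it also holds for $C^2$ losses that satisfy the PL and heterogeneity assumptions of MB, however large the finite value $\zeta_g$ is.

## 3 Algorithm Design

We use two aggregators for vectors $\xi_1,\dots,\xi_N$ with good mean $\bar\xi$. The coordinate-wise trimmed mean $\mathtt{TM}$ satisfies (Allouah et al., 2023a)

$$\|\mathtt{TM}(\xi)-\bar\xi\|^2\le\frac\chi G\sum_{k\in\mathcal G}\|\xi_k-\bar\xi\|^2,\qquad\chi=\frac{6\beta}{(1-\beta)^2}.\tag{3}$$

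The second aggregator requires $\sigma:=1-\beta\kappa>0$, which is equivalent to $\alpha<1/(1+\kappa)$.

**Definition 1** *(Capped sum).* Let $j=\lfloor\sigma B/2\rfloor+1$, and let $t$ be the $(B+j)$-th largest input norm. Rescale every input longer than $t$ to length $t$. Then $\mathtt{Cap}(\xi)$ is the sum of the resulting $N$ vectors divided by $G$.

> **Lemma 1.** Under Assumptions 1–3, consider either of the following choices.
>
> (a) $\sigma>0$, $\mathtt{Agg}=\mathtt{Cap}$, $\theta=(1+\sigma/2)\beta\kappa$ and $\delta=3\sqrt{\beta/\sigma}\,\zeta_*$.
>
> (b) $\zeta_g<\infty$, $\mathtt{Agg}=\mathtt{TM}$, $\theta=0$ and $\delta=2\sqrt\chi\,\zeta_g$.
>
> On the inputs $\nabla_yg_k(w)$, the error of $\mathtt{Agg}$ is at most $\theta\|\nabla_yg(w)\|+\delta$. On the inputs $\nabla_xg_k(x,y)-\nabla_xg_k(x,z)$, it is at most $\theta\mu\|y-z\|+\delta$.

*Proof:* Appendix B.

Put $\omega=1-\theta$. In case (a), $\omega\ge\sigma/2$.

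### 3.1 Cap-FedBOB and Select-FedBOB Algorithms

The routine $\mathtt{Inner}(x,y,T)$ starts at $z_0=y$, iterates $z_{t+1}=z_t-\frac1L\mathtt{Agg}(\nabla_yg_k(x,z_t))$, and returns $z_T$. We need both its accuracy and the distance it travels.

> **Lemma 2.** In either case of Lemma 1, let $s_0=\sqrt{2p(x,y)/\mu}\le\|\nabla_yg(x,y)\|/\mu$. Then
>
> $$p(x,z_T)\le e^{-\omega T/\kappa}p(x,y)+\frac{\delta^2}{2\mu\omega^2},\qquad\|z_T-y\|\le\frac{4s_0}\omega+\frac{5T\delta}{\omega L}.$$

*Proof:* Appendix C.

**Algorithm 1 (Cap-FedBOB).** Set $\eta_y=1/(4\lambda L\kappa)$, $\eta_x=\omega^3\eta_y/100$, $\vartheta=\max\{\theta,R^{-1/2}\}$ and $T=\lceil\frac{2\kappa}\omega\log\frac\kappa\vartheta\rceil$. Given $w_{\rm in}$, start from $x_0=x_{\rm in}$ and $y_0=\mathtt{Inner}(x_{\rm in},y_{\rm in},\lceil\frac\kappa\omega\log\lambda\rceil)$. For $r=0,\dots,R-1$:

1. Compute $z_r=\mathtt{Inner}(x_r,y_r,T)$ and $a=\mathtt{TM}(\nabla f_k(w_r))$.
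2. Set $x_{r+1}=x_r-\eta_x\big[a_x+\lambda\,\mathtt{Agg}\big(\nabla_xg_k(x_r,y_r)-\nabla_xg_k(x_r,z_r)\big)\big]$.
3. Set $y_{r+1}=y_r-\eta_y\big[a_y+\lambda\,\mathtt{Agg}(\nabla_yg_k(w_r))\big]$.

The second algorithm has no penalty. It generates several nearly feasible candidates and selects the best, so one useful candidate is enough.

**Algorithm 2 (Select-FedBOB).** Set $\eta=\min\{\frac1{2L_f},\frac\mu{8\rho l_f}\}$. Start from $w_0$ with $D(w_0)\le\tau$, where $\tau$ is specified below. Appendices F and G construct $w_0$. For $r=0,\dots,R-1$:

1. Let $a$ be the projection of $\mathtt{TM}(\nabla f_k(w_r))$ onto the ball of radius $l_f$ about zero. Put $\tilde w=w_r-\eta a$.
2. Generate candidates by $\mathtt{Sample}$ or $\mathtt{Vote}$.
3. Let $w_{r+1}$ be the candidate closest to $\tilde w$.

**Sample.** Use case (a) of Lemma 1. For a failure probability $\pi\in(0,1)$, set

$$\Lambda=\frac4\omega,\quad c=\frac1{\Lambda^2\kappa^2},\quad\gamma=\frac\eta{20\Lambda},\quad m=\lceil\kappa\log R\rceil,\quad\tau=\frac{\eta l_f}{m^2R}.$$

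Run $J=\lceil3R^{\beta\kappa}\log(R/\pi)\rceil$ independent trials in parallel. Each trial proceeds as follows.

1. Start with $u=a$. Repeat $m$ times: draw a node $k$ uniformly from all $N$ nodes and, with $s=\tau/\|u_y\|$, update
$$u\leftarrow u-\frac{\nabla g_k(x_r,y_r+su_y)-\nabla g_k(x_r,y_r)}{sL}.$$
Skip the update if $u_y=0$.
2. If $\|u\|>5\kappa l_f$, set $u=0$.
3. Form $w_r-\gamma(cu_x,u_y)$. Apply $\lceil\frac{2\kappa}\omega\log(2\kappa^2m^2R)\rceil$ steps of $\mathtt{Inner}$ to its $y$-block to obtain a candidate.

**Vote.** Fix $\epsilon>0$.

1. Node $k$ proposes an approximate projection $w^k$ of $\tilde w$ onto $M_k$, meaning
$$\|\nabla_yg_k(w^k)\|\le\mu\epsilon,\qquad\|w^k-\tilde w\|\le\operatorname{dist}(\tilde w,M_k)+\epsilon.\tag{4}$$
2. The server broadcasts the proposals. The score of $w^k$ is the median over nodes $i$ of the reported values $\|\nabla_yg_i(w^k)\|$.
3. The $\lceil N/2\rceil$ proposals with the lowest scores are the candidates.

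For the analysis of $\mathtt{Vote}$, let $\zeta_k=\sup_M\|\nabla_yg_k\|$ for good $k$. Let $\bar\zeta$ be the $(\lfloor N/2\rfloor+1)$-th smallest of these numbers, and put $\tau=3\kappa(\epsilon+\bar\zeta/\mu)$. Note that $\bar\zeta\le\sqrt G\,\zeta_*$. Voting works because a good node's own gradient measures the distance to the global solution set.

> **Lemma 3** *(Rigidity).* Let Assumptions 1–3 hold, and let every good $g_k(x,\cdot)$ be $C^2$ and $\mu$-PL. Then $S(x)$ and $S_k(x)$ are connected manifolds with $\dim S_k(x)\ge\dim S(x)$. Equality holds if $\zeta_g<\infty$. Whenever equality holds, every $w=(x,y)$ satisfies
>
> $$\mu D(w)-\zeta_k\le\|\nabla_yg_k(w)\|\le LD(w)+\zeta_k .$$

*Proof:* Appendix D.

### 3.2 Convergence Analysis

Below, $C$ denotes an absolute constant. Let $\Delta=f(w_{\rm in})-\inf f+p(w_{\rm in})+l_f^2/\mu$, which does not depend on $\lambda$.

> **Theorem 1.** Let Assumptions 1–3 hold and $\lambda\ge\max\{1,L_f/L\}$. For Algorithm 1, write $\mathcal E=\frac1R\sum_{r<R}\|\nabla h_\lambda(w_r)\|^2$. The following hold against every attack.
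>
> (a) If $\alpha<1/(1+\kappa)$ and $\mathtt{Agg}=\mathtt{Cap}$, then
> $$\mathcal E\le\frac C{\sigma^9}\Big(\frac{\lambda L\kappa\Delta}R+\chi\zeta_f^2+\beta\lambda^2\kappa^2\zeta_*^2+\beta^2\kappa^2l_f^2\Big).$$
>
> (b) If $\zeta_g<\infty$ and $\mathtt{Agg}=\mathtt{TM}$, then for every $\alpha<1/2$,
> $$\mathcal E\le C\Big(\frac{\lambda L\kappa\Delta}R+\chi\zeta_f^2+\chi\lambda^2\kappa^2\zeta_g^2\Big).$$
>
> In both cases, $\frac1R\sum_{r<R}p(w_r)\le(l_f^2+\mathcal E)/(\mu\lambda^2)$.

*Proof:* Appendix E.

Part (b) keeps the floor of (1) and gains a factor $\lambda$ in the rate from the warm start. Part (a) is the main improvement.

**Convergence versus violation:** In (1), increasing $\lambda$ raises the floor without bound whenever $\alpha\zeta_g>0$. In part (a), this happens only if $\zeta_*>0$. When $\zeta_*=0$, taking $\lambda\asymp\sqrt R$ gives violation $\mathcal O(1/R)$ and $\mathcal E=\mathcal O(R^{-1/2}+\alpha\zeta_f^2+\alpha^2)$.

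We next remove the term $\alpha^2$ by addressing (2) directly. Let $\Delta_0=f(\bar w_0)-\inf f$. Both initializations keep $\Delta_0$ bounded independently of $R$.

> **Theorem 2** *(Interpolation).* Let Assumptions 1–4 hold, $\alpha<1/(1+\kappa)$ and $R\ge2$. Suppose $S(x)\subseteq S_k(x)$ for all $x$ and all good $k$. Then Algorithm 2 with $\mathtt{Sample}$ has $p(w_r)\le L\tau^2/2=\mathcal O(R^{-2})$ for every $r$. With probability at least $1-\pi$,
>
> $$\frac1R\sum_{r<R}\mathcal K(\bar w_r)^2\le\frac{C_1}R+\frac{C\kappa^2}{\sigma^3}\chi\zeta_f^2,$$
>
> where $C_1$ depends only on $\Delta_0,\eta,l_f,\kappa$ and $\sigma$.

*Proof:* Appendix F.

Here the sets $S_k(x)$ may be much larger than $S(x)$, as in overparameterized models. When the dimensions agree, the restriction on $\alpha$ disappears and exact interpolation is unnecessary.

> **Theorem 3** *(Any good majority).* Let Assumptions 1–5 hold, $\alpha<1/2$, and $\tau=3\kappa(\epsilon+\bar\zeta/\mu)\le\mu/(16\rho)$. Then Algorithm 2 with $\mathtt{Vote}$ has $p(w_r)\le L\tau^2/2$ for every $r$, and
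>
> $$\frac1R\sum_{r<R}\mathcal K(\bar w_r)^2\le\frac{8\Delta_0}{\eta R}+20\chi\zeta_f^2+\frac{32l_f\tau}\eta+\frac{133\tau^2}{\eta^2}.$$
>
> For $\epsilon\asymp1/R$, the right side is $\mathcal O(1/R+\chi\zeta_f^2+\bar\zeta)$.

*Proof:* Appendix G.

**Remark:** If $\zeta_f=\zeta_*=0$, the bounds in Theorems 2 and 3 tend to zero for any $\zeta_g$. The restriction on $\tau$ costs nothing for stationarity, since for larger $\tau$ the bound exceeds $l_f^2\ge\mathcal K^2$. If $\nabla^2_{yy}g$ is invertible on $M$, the solution map is $\kappa$-Lipschitz, so the hypergradient has norm at most $\sqrt{1+\kappa^2}\,\mathcal K$.

**Complexity:** For $B\ge1$, Theorem 1(a) uses $\mathcal O(\frac\kappa\sigma\log\frac1\beta)$ rounds per iteration. Unlike the inner loop of MB, this does not grow with $R$ or $\lambda$. Theorem 2 uses $\mathcal O(R\log R)$ rounds and $\tilde{\mathcal O}(R^{1+\beta\kappa})$ gradients per node, where $\beta\kappa<1$. Theorem 3 uses three rounds per iteration, one of which broadcasts $N$ points. Each local projection costs $\mathcal O(L^2/(\rho\epsilon)^2)$ gradients. None of these counts depends on the dimension.

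### 3.3 Proof Sketch of Theorem 1

A good gradient at $w$ differs from its value at $\bar w$ by at most $LD(w)$. Capping and the PL inequality turn this into a relative error $\theta<1$ and an additive error of order $\sqrt\beta\zeta_*$. Since $\lambda\|\nabla_yg\|\le\|\nabla_yh_\lambda\|+l_f$, the penalty does not amplify the relative error. Lemma 2 keeps $z_r$ close to $y_r$, so the same holds for the aggregated differences. A smaller step in $x$ then lets the descent in $y$ absorb the errors proportional to $\|\nabla_yh_\lambda\|$.

## 4 Lower Bounds

We test the guarantees against worst-case instances. The bounds hold for randomized algorithms with unlimited communication and computation.

> **Theorem 4.** Let $1\le B<N/2$ and $\kappa\ge2$. Fix any algorithm, with output $\hat w$. Each statement holds for some attack and some instance satisfying Assumptions 1–3.
>
> (a) $\mathbb E\|\nabla h_\lambda(\hat w)\|^2\ge\frac1{120}\big(\beta\zeta_f^2+\beta\lambda^2\kappa^2\zeta_*^2+\min\{1,\beta\kappa\}^2l_f^2\big)$.
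>
> (b) If $2\sqrt\beta\zeta_f\le l_f$, then $\mathbb E\,\mathcal K(\bar{\hat w})^2\ge\beta\zeta_f^2$, even under interpolation and Assumptions 4–5.
>
> (c) If $\alpha\ge1/(1+\kappa)$, then $\mathbb E\,p(\hat w)$ exceeds any prescribed value, even with interpolating $\mu$-PL local losses. The instance can be chosen quadratic. Alternatively, it can be chosen with $\zeta_g<\infty$ and losses that are not $C^2$.

*Proof:* Appendix H.

For $\beta\kappa\le1/2$, part (a) matches the floor of Theorem 1(a) up to an absolute constant. Part (c) shows that the range of $\alpha$ in Theorems 1(a) and 2 cannot be enlarged. It also shows that Theorem 3 needs the dimension condition, and that a finite $\zeta_g$ gives no rigidity without $C^2$ regularity.

## 5 Conclusion

Uniform similarity of the lower-level losses is not needed for Byzantine-robust bilevel optimization. Below the threshold $1/(1+\kappa)$, the penalty amplifies only the heterogeneity at the solutions, and we determined the resulting floor. With additional smoothness, the original problem has no lower-level floor under interpolation, and equal solution dimensions extend this to any good majority. Our analysis assumes exact local gradients. We do not claim optimality of the rates, the powers of $\sigma$, or the dependence on $\bar\zeta$.

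## A Appendix

### A.1 Useful Lemmas

The first lemma is classical.

> **Lemma 4.** Let $\phi$ have a Lipschitz gradient and satisfy $\|\nabla\phi\|^2\ge2\mu(\phi-\phi^*)$, where $\phi^*=\inf\phi$ is finite. The limit $\Pi(y)$ of the gradient flow from $y$ is a continuous retraction onto $\arg\min\phi$, and
> $$\|\Pi(y)-y\|\le\sqrt{2(\phi(y)-\phi^*)/\mu}\le\|\nabla\phi(y)\|/\mu .$$

*Proof:* Along the flow and away from minimizers, $\frac d{dt}\sqrt{\phi-\phi^*}\le-\sqrt{\mu/2}\,\|\nabla\phi\|$. Integration bounds the path length as claimed. Also, $\phi-\phi^*$ decays at least as fast as $e^{-2\mu t}$. The length remaining after time $t$ therefore tends to zero locally uniformly in $y$, so $\Pi$ is continuous. $\square$

In particular,

$$D\le\sqrt{2p/\mu}\le\|\nabla_yg\|/\mu,\qquad p\le LD^2/2.\tag{5}$$

Under Assumptions 1–2, $v$ is differentiable and $\nabla v(x)=\nabla_xg(x,z)$ for every $z\in S(x)$ (Nouiehed et al., 2019, Lemma A.5). By (5), such a $z$ lies within $\kappa\|x-x'\|$ of $S(x')$. Hence $\nabla v$ is $L(1+\kappa)$-Lipschitz, and $\nabla h_\lambda$ is $4\lambda L\kappa$-Lipschitz when $\lambda L\ge L_f$.

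To justify the claim in Section 2.1, suppose that $\phi$ is also $l$-Lipschitz. For any $y_0$, the map $y\mapsto y_0+y-\Pi(y)$ sends the ball of radius $l/\mu$ about $y_0$ into itself. Brouwer's theorem gives $y$ with $\Pi(y)=y_0$. Thus every point is a minimizer.

For the next lemma, consider an iteration of Algorithm 2. Write $w=w_r$, $w^+=w_{r+1}$, $P=P(\bar w)$ and

$$q(w')=\langle a,w'-\bar w\rangle+\|w'-\bar w\|^2/(2\eta).$$

> **Lemma 5.** Let Assumptions 1–4 hold, $\nu>0$ and $e\ge0$. Suppose every iterate has $D\le\tau$, and every iteration admits a point $w^\circ$ with
> $$\|w^+-\tilde w\|\le\|w^\circ-\tilde w\|+\tau,\qquad q(w^\circ)\le-\nu\|Pa\|^2+e .$$
> Then
> $$\frac1R\sum_{r<R}\mathcal K(\bar w_r)^2\le\frac2\nu\Big(\frac{\Delta_0}R+2e+4l_f\tau+\frac{16\tau^2}\eta\Big)+\Big(2+\frac{2\eta}\nu\Big)\Big(2\chi\zeta_f^2+\frac{\tau^2}{2\eta^2}\Big).$$

*Proof:* Let $o=\bar w-\eta a$, so that $2\eta q(w')=\|w'-o\|^2-\eta^2\|a\|^2$. The hypotheses give $\|\bar w^+-o\|\le\|w^\circ-o\|+4\tau$ and $\|w^\circ-o\|\le\eta l_f+\sqrt{2\eta e}$. Using $4\tau\sqrt{2e/\eta}\le e+8\tau^2/\eta$, we get

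$$q(\bar w^+)\le-\nu\|Pa\|^2+2e+4l_f\tau+16\tau^2/\eta .$$

By (3) and $\eta\le1/(2L_f)$, the error $e_f=\|a-\nabla f(\bar w)\|$ satisfies $e_f^2\le2\chi\zeta_f^2+\tau^2/(2\eta^2)$. Smoothness and Young's inequality give

$$f(\bar w^+)\le f(\bar w)+q(\bar w^+)+\eta e_f^2 .$$

Sum over $r$ and use $\mathcal K(\bar w)^2\le2\|Pa\|^2+2e_f^2$. $\square$

## B Proof of Lemma 1

Case (b) follows from (3), since the differences have variance at most $4\zeta_g^2$.

In case (a), $\mathtt{Cap}$ is the exact mean if $B=0$, so let $B\ge1$. Order the good norms as $n_1\ge n_2\ge\cdots$, padded with zeros, and put $m=B+j-1$. At least $j$ of the $B+j$ longest inputs are good, so $t\le n_j$. At most $m$ inputs are shortened, and each Byzantine input contributes at most $t$. Since $m\ge B$ and $m\ge j$,

$$G\|\mathtt{Cap}(\xi)-\bar\xi\|\le Bt+\sum_{i\le m}(n_i-t)_+\le\sum_{i\le m}\max\{n_i,n_j\}\le\frac mj\sum_{i\le j}n_i .$$

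Suppose that $\|\xi_k\|\le b+e_k$ for good $k$, with $\frac1G\sum e_k^2\le\zeta^2$. By Cauchy–Schwarz, $\frac1j\sum_{i\le j}n_i\le b+\sqrt{G/j}\,\zeta$. Since $m\le(1+\sigma/2)B$ and $j\ge\sigma B/2$, the error is at most

$$(1+\sigma/2)\beta b+3\sqrt{\beta/\sigma}\,\zeta .$$

For the $y$-gradients, take $b=LD(w)$ and $e_k=\|\nabla_yg_k(\bar w)\|$, and use (5). For the differences, take $b=L\|y-z\|$ and $e_k=0$. $\square$

## C Proof of Lemma 2

We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. Put $b=\delta/\omega$, $p_t=p(x,z_t)$ and $n_t=\|\nabla_yg(x,z_t)\|$. By convexity of the square, the squared aggregation error is at most $\theta n_t^2+\omega b^2$. Smoothness then gives

$$p_{t+1}\le p_t-\frac\omega{2L}(n_t^2-b^2).\tag{6}$$

Substituting $n_t^2\ge2\mu p_t$ and iterating proves the first claim.

For the second, let $\psi_t=\sqrt{2\mu p_t+b^2}$, so that $b\le\psi_t\le\sqrt{n_t^2+b^2}$. Concavity of the square root and (6) give

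$$\psi_t-\psi_{t+1}\ge\frac\omega{2\kappa}\cdot\frac{(n_t^2+b^2)-2b^2}{\psi_t}\ge\frac\omega{2\kappa}(n_t-2b).$$

Since $\psi_0-\psi_T\le\sqrt{2\mu p_0}=\mu s_0$, we obtain $\sum_{t<T}n_t\le2Ls_0/\omega+2bT$. Step $t$ has length at most $(2n_t+b)/L$. Summing proves the claim. $\square$

## D Proof of Lemma 3

We use two published results.

- The minimizers of a $C^2$ PL function form, locally, an embedded $C^1$ submanifold without boundary (Rebjock & Boumal, 2024, Theorem 2.16).
- Let $H_c^*$ denote Alexander cohomology with compact supports and $\mathbb Z_2$ coefficients. It is functorial for proper maps and invariant under proper homotopies. For a closed subset $X$ of an $n$-manifold $Y$, $H_c^i(X)\cong H_{n-i}(Y,Y\setminus X;\mathbb Z_2)$ (Spanier, 1966, Sections 6.6 and 6.9).

Fix $x$. Let $\Pi$ and $\Pi_k$ be the retractions of Lemma 4 onto $S=S(x)$ and $S_k=S_k(x)$. Both sets are closed, and both are continuous images of $\mathbb R^{d_2}$. They are therefore path-connected manifolds, of dimensions $n$ and $n_k$, say.

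The restriction $\psi=\Pi_k|_S$ moves each point by at most $\zeta_k/\mu<\infty$. Hence it is proper, and $X=\psi(S)$ is closed in $S_k$.

For $y\in S$ and $t\in[0,1]$, let $y_t=(1-t)y+t\psi(y)$. Then $\|\nabla_yg(x,y_t)\|\le\kappa\zeta_k$, so $\Pi$ moves $y_t$ by at most $\kappa\zeta_k/\mu$. Thus $\Pi|_X$ is proper, and $(y,t)\mapsto\Pi(y_t)$ is a proper homotopy from $\mathrm{id}_S$ to $\Pi\circ\psi$.

The identity of $H_c^n(S)\cong H_0(S)\cong\mathbb Z_2$ consequently factors through $H_c^n(X)$. Therefore

$$0\ne H_c^n(X)\cong H_{n_k-n}(S_k,S_k\setminus X),$$

which forces $n_k\ge n$.

If $n_k=n$, then $X=S_k$, because $H_0$ of a path-connected space relative to a nonempty subset vanishes. Every point of $S_k$ is then within $\zeta_k/\mu$ of $S$. Together with $\operatorname{dist}(y,S_k)\le\|\nabla_yg_k(w)\|/\mu$, this proves the left inequality. The right inequality follows from smoothness.

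Finally, if $\zeta_g<\infty$, then $\|\nabla_yg\|=\|\nabla_yg-\nabla_yg_k\|\le\sqrt G\zeta_g$ on $S_k$. Exchanging $g$ and $g_k$ in the argument gives $n\ge n_k$. $\square$

## E Proof of Theorem 1

We treat both cases together in terms of $(\theta,\delta)$.

**Gradient errors.** Fix $r$. At $w_r$, let $X=\|\nabla_xh_\lambda\|$, $Y=\|\nabla_yh_\lambda\|$ and $n=\lambda\|\nabla_yg\|\le Y+l_f$. Let $e_x$ and $e_y$ be the norms of the errors in the two update directions. By (3) and Lemma 1,

$$e_y\le\sqrt\chi\zeta_f+\theta n+\lambda\delta,\qquad e_x\le\sqrt\chi\zeta_f+\lambda\big(\theta\mu\|y_r-z_r\|+\delta+LD(x_r,z_r)\big).$$

The choice of $T$ gives $e^{-\omega T/(2\kappa)}\le\vartheta/\kappa$. It also gives $\theta T\le2\kappa^2/\omega$, because $\vartheta\log(\kappa/\vartheta)\le\kappa/2$. Lemma 2 and (5) now yield

$$\lambda\theta\mu\|y_r-z_r\|\le\frac{4\vartheta n}\omega+\frac{10\kappa\lambda\delta}{\omega^2},\qquad\lambda LD(x_r,z_r)\le\vartheta n+\frac{\kappa\lambda\delta}\omega .$$

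Set $E=\sqrt\chi\zeta_f+5\vartheta l_f/\omega+12\kappa\lambda\delta/\omega^2$. Then $e_y\le\theta Y+E$ and $e_x\le5Y/\omega+E$. Hence

$$e_y^2\le\theta Y^2+E^2/\omega,\qquad e_x^2\le50Y^2/\omega^2+2E^2 .$$

**Descent.** Both step sizes are at most the inverse smoothness constant of $h_\lambda$. Therefore

$$\begin{aligned}h_\lambda(w_{r+1})-h_\lambda(w_r)&\le-\frac{\eta_x}2(X^2-e_x^2)-\frac{\eta_y}2(Y^2-e_y^2)\\&\le-\frac{\eta_x}2X^2-\frac{\omega\eta_y}4Y^2+\Big(\eta_x+\frac{\eta_y}{2\omega}\Big)E^2 .\end{aligned}$$

Since $\omega\eta_y/4\ge\eta_x/2$ and $h_\lambda\ge\inf f$, summation gives

$$\mathcal E\le\frac{800\lambda L\kappa\,(h_\lambda(w_0)-\inf f)}{\omega^3R}+\frac{102E^2}{\omega^4}.\tag{7}$$

**Warm start.** The warm start takes at most $2\kappa\sqrt\lambda/\omega$ steps. By Lemma 2 and Young's inequality,

$$\lambda p(w_0)\le p(w_{\rm in})+\frac{\lambda\delta^2}{2\mu\omega^2},\qquad l_f\|y_0-y_{\rm in}\|\le2p(w_{\rm in})+\frac{9l_f^2+5\lambda\delta^2}{\mu\omega^2}.$$

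Thus $h_\lambda(w_0)-\inf f\le(9\Delta+6\lambda\delta^2/\mu)/\omega^2$. Insert this into (7), and use $\vartheta^2l_f^2\le\theta^2l_f^2+\mu\Delta/R$, to obtain

$$\mathcal E\le\frac C{\omega^8}\Big(\frac{\lambda L\kappa\Delta}R+\chi\zeta_f^2+\theta^2l_f^2+\lambda^2\kappa^2\delta^2\Big).$$

The two choices in Lemma 1 give (a) and (b). The violation bound follows from $p\le n^2/(2\mu\lambda^2)\le(l_f^2+Y^2)/(\mu\lambda^2)$. $\square$

## F Proof of Theorem 2

Interpolation gives $\delta=0$. By Lemma 2, $\mathtt{Inner}$ then converges linearly and moves $y$ by at most $\Lambda\|\nabla_yg\|/\mu$. Running it from $w_{\rm in}$ for $\mathcal O(\log R)$ steps provides $w_0$, with $\Delta_0$ bounded independently of $R$.

**Feasibility.** Fix an iteration with $D(w)\le\tau$. In every trial, corrupted or not, $\mathtt{Inner}$ starts with $s_0\le\kappa(\tau+5\gamma\kappa l_f)\le2\kappa^2\eta l_f$. By Lemma 2 and (5), every candidate has $D\le\tau$. By induction, so does every iterate.

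**Linear algebra at $\bar w$.** Let $A$ and $A_k$ be the Jacobians of $\nabla_yg$ and $\nabla_yg_k$ at $\bar w$, and let $H$ and $H_k$ be their $y$-blocks. Interpolation gives $0\preceq H_k\preceq LI$, so $\ker H\subseteq\ker H_k$. We need three further facts.

(i) *$\ker A\subseteq\ker A_k$.* If $At=0$, then (5) gives $D(\bar w+st)=\mathcal O(s^2)$. Since $\|\nabla_yg_k\|\le LD$, it follows that $A_kt=0$.

(ii) *Every vector $t$ lies within $\|At\|/\mu$ of some $t^\circ\in\ker A$ with the same $x$-block.* By (5), there is $w_s\in M$ with the same $x$-block as $\bar w+st$, at distance at most $s\|At\|/\mu+\mathcal O(s^2)$ from it. Take a limit point of $(w_s-\bar w)/s$ as $s\downarrow0$.

(iii) *The nonzero eigenvalues of $H$ are at least $\mu$, and $\|t\|\le\kappa\|t_y\|$ whenever $t\perp\ker A$.* For the first claim, apply (ii) to $(0,t_y)$ with $t_y\perp\ker H$. For the second, $\|t\|^2=\langle t,t-t^\circ\rangle\le\kappa\|t_y\|\|t\|$.

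Define $u^*=a-A^\top H^\dagger a_y$. Then $Pu^*=Pa$ and $\|u^*\|\le2\kappa l_f$. The block $u_y^*$ is the projection of $a_y$ onto $\ker H$.

**Some trial approximates $u^*$.** A trial draws only good nodes with probability $(1+\beta)^{-m}\ge R^{-\beta\kappa}/2$. Conditionally on this event, its draws are independent and uniform on $\mathcal G$.

Consider the ideal recursion $u^{i+1}=u^i-A_k^\top u_y^i/L$ with $u^0=a$. By (i), $u^i-u^*\perp\ker A$. The $y$-block $z^i$ of $u^i-u^*$ is orthogonal to $\ker H$ and obeys $z^{i+1}=(I-H_k/L)z^i$. Hence

$$\mathbb E\big[\|z^{i+1}\|^2\,\big|\,z^i\big]\le\|z^i\|^2-\langle z^i,Hz^i\rangle/L\le(1-1/\kappa)\|z^i\|^2 .$$

By (iii) and Markov's inequality, $\|u^m-u^*\|\le2\kappa l_f/\sqrt R$ with conditional probability at least $3/4$.

Each actual update differs from the ideal update of the current vector by at most $\iota\|u_y\|$, where $\iota=2\rho\tau/L\le1/(4m^2R)$. So $\|u_y\|\le2l_f$ throughout. After $i$ steps, the actual and ideal $y$-blocks differ by at most $2i\iota l_f$. The final $x$-blocks differ by at most $2m^2\iota l_f$. The total deviation is thus at most $l_f/R$.

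Each trial therefore achieves

$$\|u-u^*\|\le3\kappa l_f/\sqrt R\tag{8}$$

with probability at least $\frac38R^{-\beta\kappa}$, and such a $u$ is not reset to zero. By the choice of $J$ and a union bound, every iteration contains such a trial with probability at least $1-\pi$.

**Such a trial descends.** Put

$$n_x=\sqrt c\|u_x^*\|,\quad n_y=\|u_y^*\|,\quad n^2=n_x^2+n_y^2,\quad t=-\gamma(cu_x^*,u_y^*).$$

Then $n\le2l_f$, $\|u^*\|\le\Lambda\kappa n$, $\|t\|\le\gamma n$ and $\langle u^*,t\rangle=-\gamma n^2$. Since $Hu_y^*=0$, we also have $\|At\|\le\mu\gamma n_x/\Lambda$.

By (8), $\mathtt{Inner}$ starts within $e_0=\tau+3\gamma\kappa l_f/\sqrt R$ of $\bar w+t$. At its starting point,

$$\|\nabla_yg\|\le\mu\gamma n_x/\Lambda+\rho\gamma^2n^2/2+Le_0 .$$

Let $w'$ be the resulting candidate, and put $w^\circ=\bar w'$ and $d=w^\circ-\bar w$. The displacement bound for $\mathtt{Inner}$ and the choice of $\gamma$ give

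$$d=t+(0,b)+b',\qquad\|b\|\le\gamma n_x+\gamma n/8+2\Lambda\kappa e_0,\qquad\|b'\|\le e_0 .$$

Let $E=3\Lambda\kappa e_0$. Using $n_xn_y\le n^2/2$, we get

$$\langle u^*,d\rangle\le-\tfrac38\gamma n^2+nE,\qquad\|d\|^2\le10\gamma^2n^2+2E^2 .$$

Both $\bar w$ and $w^\circ$ lie in $M$, so $\|Ad\|\le\rho\|d\|^2/2$. Hence $\langle a-u^*,d\rangle\le l_f\rho\|d\|^2/(2\mu)\le\|d\|^2/(2\eta)$. Since $\gamma\le\eta/80$ and $nE\le\gamma n^2/8+2E^2/\gamma$,

$$q(w^\circ)\le\langle u^*,d\rangle+\frac{\|d\|^2}\eta\le-\frac{\gamma n^2}8+\frac{4E^2}\gamma\le-\frac{\gamma c}8\|Pa\|^2+\frac{4E^2}\gamma .$$

The selection rule gives $\|w^+-\tilde w\|\le\|w^\circ-\tilde w\|+\tau$. Apply Lemma 5 with $\nu=\gamma c/8$ and $e=4E^2/\gamma=\mathcal O(1/R)$. Since $\eta/\nu=160\Lambda^3\kappa^2$ and $\Lambda\le8/\sigma$, the theorem follows. $\square$

## G Proof of Theorem 3

Let $\mathcal T=\{k\in\mathcal G:\zeta_k\le\bar\zeta\}$, so that $|\mathcal T|>N/2$. We use (4) only for $k\in\mathcal T$.

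**Voting.** By Lemma 3, the score of any point $w'$ lies in $[\mu D(w')-\bar\zeta,\,LD(w')+\bar\zeta]$. For $k\in\mathcal T$, Lemma 3 and (4) give $D(w^k)\le\tau_0:=\epsilon+\bar\zeta/\mu$.

More than half the proposals therefore have score at most $L\tau_0+\bar\zeta$, and so does every candidate. Every candidate thus has $D\le\kappa\tau_0+2\bar\zeta/\mu\le\tau$.

Since $|\mathcal T|+\lceil N/2\rceil>N$, some candidate comes from a node $k\in\mathcal T$. Every point of $M$ is within $\bar\zeta/\mu$ of $M_k$, by Lemma 4. Consequently,

$$\|w^+-\tilde w\|\le\operatorname{dist}(\tilde w,M)+\tau .$$

**Descent.** Let $t=-\eta Pa$. Since $At=0$, (5) gives a point $w^\circ\in M$ within

$$s=\frac{\rho\|t\|^2}{2\mu}\le\frac{\eta\|Pa\|^2}{16l_f}$$

of $\bar w+t$. Then

$$q(w^\circ)\le-\frac\eta2\|Pa\|^2+l_fs+\frac{s^2}{2\eta}\le-\frac\eta4\|Pa\|^2 .$$

Lemma 5 with $\nu=\eta/4$ and $e=0$ gives the stated bound.

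**Initialization.** Each node runs gradient descent on $g_k(x_{\rm in},\cdot)$ from $y_{\rm in}$ until its gradient norm is at most $\mu\epsilon$. The server votes on the results with $\tilde w=w_{\rm in}$. As above, $D(w_0)\le\tau$. Lemma 2, applied to $g_k$ with $\theta=\delta=0$, gives $\|w_0-w_{\rm in}\|\le4(LD(w_{\rm in})+\bar\zeta)/\mu$. This bounds $\Delta_0$.

**Computing (4) from gradients.** For $k\in\mathcal T$, let $\ell=\operatorname{dist}(\tilde w,M_k)$. Then $\ell\le\eta l_f+2\tau\le\mu/(4\rho)$. Define

$$F(w')=\tfrac12\|w'-\tilde w\|^2+\frac1{2\rho}\max_{\|u\|\le1}\langle u,\nabla_yg_k(w')\rangle .$$

This is a maximum of $\frac12$-strongly convex functions, and $\min F\le\ell^2/2$.

Suppose $F(w')\le\min F+\epsilon^2/2$. Then $\|w'-\tilde w\|\le\ell+\epsilon$. Put $b=\|\nabla_yg_k(w')\|/\mu$. Lemma 4 gives $\|w'-\tilde w\|\ge\ell-b$, and hence

$$F(w')\ge\frac{\ell^2}2+\Big(\frac\mu{2\rho}-\ell\Big)b .$$

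Thus $b\le2\rho\epsilon^2/\mu\le\epsilon$, and (4) holds.

The minimizer of $F$ lies in the ball of radius $\mu/(4\rho)$ about $\tilde w$. On that ball, subgradients have norm at most $L/\rho$. Each subgradient involves one Hessian-vector product, which a difference of two gradients approximates to any desired accuracy. The projected subgradient method for strongly convex functions therefore finds $w'$ with $\mathcal O(L^2/(\rho\epsilon)^2)$ gradients. $\square$

## H Proof of Theorem 4

We use the standard indistinguishability argument (Karimireddy et al., 2022). Split the nodes into groups $I_0,I_+,I_-$ of sizes $N-2B$, $B$, $B$. In world $\pm$, the good set is $I_0\cup I_\pm$. All nodes follow the protocol with their assigned functions, so $\hat w$ has the same law in both worlds. It suffices to bound the average error over the two worlds at every point. Below, $x,y\in\mathbb R$, and $s_k$ equals $0$, $1$, $-1$ on $I_0$, $I_+$, $I_-$ respectively.

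**The term in $\zeta_f$.** Let $g_k=\mu y^2/2$ and $f_k=\phi(x)+s_k\zeta_fx/\sqrt\beta$. Here $\phi'(x)$ is $L_fx$ truncated to $[-\sqrt\beta\zeta_f,\sqrt\beta\zeta_f]$. Then $f$ is bounded below, and $\partial_xh_\lambda=\partial_xf=\phi'(x)\pm\sqrt\beta\zeta_f$. Its average square is at least $\beta\zeta_f^2$. Since $\mathcal K=|\partial_xf|\le2\sqrt\beta\zeta_f$ on this instance, (b) also follows.

**The term in $\zeta_*$.** Let $f_k=0$ and $g_k=\mu y^2/2-Lxy/2-s_k\zeta_*y/\sqrt\beta$. These losses are $L$-smooth because $\kappa\ge2$, and they satisfy Assumption 3. We have

$$\partial_xh_\lambda=-\frac{\lambda\kappa}2\big(\mu y-Lx/2\mp\sqrt\beta\zeta_*\big),$$

whose average square is at least $\beta\lambda^2\kappa^2\zeta_*^2/4$.

**The term in $l_f$.** Let $g_k=Ly^2/2$ on $I_+$ and $g_k=\mu y^2/2$ elsewhere. All nodes share a function $f(y)$. Its derivative is $-l_f$ for $y\le y_1:=2l_f/(\lambda\mu)$, then rises with slope $L_f$ to zero and stays there.

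For $y>y_1$, both worlds have $\partial_yh_\lambda\ge l_f$. For $y\le y_1$, put $b=\beta(\kappa-1)\ge\beta\kappa/2$. The two derivatives are $d_-=\lambda\mu y-l_f$ and $d_+=(1+b)\lambda\mu y-l_f$. Since $d_+-(1+b)d_-=bl_f$, Cauchy–Schwarz gives

$$\frac{d_+^2+d_-^2}2\ge\frac{b^2l_f^2}{2(1+(1+b)^2)}\ge\frac{\min\{1,\beta\kappa\}^2l_f^2}{40}.$$

Choosing the largest of the three terms proves (a).

**Breakdown.** Let $f_k=0$ and $t>0$. Put $g_k=\frac L2(y\mp t)^2$ on $I_\pm$. On $I_0$, take either $g_k=0$ or $g_k=\frac L2(|y|-t)_+^2$. The first choice is quadratic, and the second has $\zeta_g\le2Lt$.

Every local loss is $\mu$-PL. In world $\pm$, all good losses are minimized at $\pm t$, and their average is strongly convex with modulus $\beta L\ge\mu$. The average violation over the two worlds is at least $\mu t^2/2$. Since $t$ is arbitrary, (c) follows. $\square$
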